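# K-FedPD: Learning How to Align Absent Clients, and What It Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Under partial participation, a federated primal-dual method must decide what to do with the dual variables of absent clients. *A-FedPD* gives them all the average update of the active clients, in order to imitate full participation. We ask when a virtual update can achieve this, and whether the right update can be learned during training. We propose *K-FedPD*, which spreads each observed update through a kernel on the clients. With a suitable kernel, its non-convex convergence rate does not depend on the number of clients $C$. An unknown kernel can be learned at an additive cost that does not depend on the target accuracy. For heterogeneity of rank $r$, as in label skew, this replaces the factor $\sqrt C$ in the best known rates by $\sqrt r$. We prove lower bounds for all randomized first-order algorithms with local training. They match the factor $\sqrt r$ up to a constant and the cost of learning up to logarithms.

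## 1 Introduction

In federated learning (FL), a server trains one model with $C$ clients and reaches only $P$ of them per round. *Primal-dual* methods give each client a dual variable that steers its local problem toward the global one. This variable goes stale while the client is absent. Sun, Shen and Tao (2024) call the effect "*dual drift*". Their method *A-FedPD* responds with a *virtual dual update*: each absent client is updated as if it had returned the average of the active clients' solutions.

However, this rule predicts the same change for every absent client. Under smoothness alone, no rule can remove the dependence on $C$. For $L$-smooth clients, initial gap $\Delta$ and accuracy $\varepsilon$, order $\sqrt C\,L\Delta/\varepsilon^2$ gradient queries are necessary (Peng et al., 2026). But the Dirichlet label splits on which *A-FedPD* is tested have more structure. At the population level, every client loss under label skew is a mixture of the same few class losses. A handful of clients could then speak for the rest, if the server knew how. This suggests our question.

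> *When can virtual updates stand in for absent clients, and how many rounds does it cost to learn the right update?*

We measure how well clients predict each other by a kernel $A$ and a constant $\Gamma$. Our method, ***K**ernel-aligned **Fed**erated **P**rimal **D**ual* (*K-FedPD*), makes virtual updates with a kernel and revises the kernel when its predictions fail. Our contributions are as follows.

- **Known kernel.** After initialization, $O((\delta+\Gamma/P)\Delta/\varepsilon^2)$ rounds suffice, where $\delta$ is the Hessian dissimilarity. The case $A=I$ recovers the best known rate.
- **Unknown kernel.** The same bound holds with $O\big(\frac{C\log C}{P}(1+\log\det A)\big)$ extra rounds. A version with short messages loses a factor $\sqrt{\log C}$ on $\Gamma$.
- **Low rank.** Let $N=L\Delta/\varepsilon^2$. For unknown heterogeneity of rank $r$, in the range of Corollary 1, the optimal number of rounds is
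$$\tilde\Theta\Big(\tfrac1P\min\{\sqrt r\,N+rC,\ \sqrt C\,N\}\Big).$$
- **General kernels.** Let $N=\Gamma\Delta/\varepsilon^2$. A known kernel needs $O(N+C\log C)$ client contacts. An unknown one needs $\tilde\Theta(N+(CN)^{2/3})$ once $N$ exceeds $\sqrt C$ by a logarithmic factor.

## 2 Related Work

*Federated primal-dual methods.* *FedPD* (Zhang et al., 2021) uses all clients. *FedDyn* (Acar et al., 2021) samples clients and freezes absent duals, while *A-FedPD* shifts them by a common vector. Sun and Tao (2026) revisit *A-FedPD*. Their sufficient penalty deteriorates for small cohorts, and they note that a cohort may represent absent clients poorly.

*Non-convex optimization with client sampling.* *SPIDER* (Fang et al., 2018) and *PAGE* (Li et al., 2021) attain the factor $\sqrt C$ for finite sums. The best federated bound known to us is that of Jiang et al. (2025). It is of order $C/P+(\delta+\sqrt C\,\bar\delta/P)\Delta/\varepsilon^2$, where $\bar\delta$ is the root-mean-square dissimilarity and $\delta$ is needed only for a delegate client. We use their local subproblem, which goes back to *DANE* (Shamir et al., 2014).

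*Structure across clients.* Hofmann et al. (2015) share gradients among given neighbors, and Jhunjhunwala et al. (2022) share them within given clusters. The closest work is *FedLRGD* (Jadbabaie et al., 2022), which learns weights that express client gradients through server gradients. It assumes strong convexity, data on the server, and conditioning of the sampled gradient matrices. We need none of these.

*Techniques we build on.* Lemma 1 adapts the Widrow–Hoff loss bound (Cesa-Bianchi et al., 1996). Kernel predictions serve as control variates in Oates et al. (2017), and multiscale gradient differences appear in Zhou et al. (2018) and Arora et al. (2023). Reading a whole column after a failed test comes from adaptive matrix completion (Krishnamurthy and Singh, 2013). Lemma 4 is a volume argument of the ellipsoid type.

Our hard instance is a Gaussian version of the dense hiding of Peng et al. (2026), built on the chain of Carmon et al. (2020). Wu et al. (2026) also hide a normalized sum of random rows. What we add to this construction is control of its rank, which yields the cost of learning.

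## 3 Methodology

| Symbol | Meaning |
|---|---|
| $C$ / $P$ | number of clients / active clients, $2\le P\le C$ |
| $\theta$ / $\lambda_i$ / $\rho$ | model / local dual variable / penalty |
| $V\in\mathbb R^{C\times d}$ | a *table*, with one row $V_i$ per client |
| $\overline V$ / $V^\circ$ | mean row / table with rows $V_i-\overline V$ |
| $G(\theta)$ | table with rows $\nabla f_i(\theta)$ |
| $H$ | $1+(C/P)(1+\log C)$ |

### 3.1 Preliminaries

**Setups.** We minimize $f=\frac1C\sum_i f_i$ and seek an output with $\mathbb E\|\nabla f(\hat\theta)\|^2\le\varepsilon^2$. Each round reaches an independent, uniformly random set of $P$ clients. A *sweep* repeats rounds until every client has answered a request. Its expected length is at most $1+\int_0^\infty\min\{1,Ce^{-xP/C}\}\,dx=H$.

A cohort can be converted into $P$ independent uniform *samples*. Draw $P$ independent uniform labels, and replace the distinct labels by distinct cohort members in uniformly random order. The pattern of repetitions has the right law, and the result is uniform given that pattern.

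**Rank and kernels.** Put $h_i=f_i-f$. The *rank* of a family of functions is the dimension of its span modulo affine functions. The rank of a problem is that of $(h_i)$. A *kernel* is a symmetric $C\times C$ matrix with $A\succeq I$ and $A_{ii}\le2$. For any positive definite $A$, write $\|V\|_A^2=\operatorname{tr}(V^\top A^{-1}V)$.

### 3.2 Virtual Updates as Prediction

The local augmented Lagrangian is
$$\mathcal L_i(\theta)=f_i(\theta)+\langle\lambda_i^t,\theta-\theta^t\rangle+\tfrac\rho2\|\theta-\theta^t\|^2 .$$
Its gradient at $\theta^t$ equals $\nabla f(\theta^t)$ exactly when $\lambda_i^t=-G^\circ_i(\theta^t)$. Keeping the duals current therefore amounts to predicting a table $G(\theta)-G(\theta')$ from a few rows.

Neither *FedDyn* nor *A-FedPD* ever changes the difference between two absent duals. We start from a common prediction, as *A-FedPD* does, and then pass each prediction error to the other clients with kernel weights.

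### 3.3 K-FedPD Method

Write $G^s=G(\theta^s)$. For a multiple $s$ of $2^j$, put
$$p_j(s)=2^{j+1}\big(\lfloor s/2^{j+1}\rfloor-1\big),\qquad\text{so that}\quad s-p_j(s)\in\{2\cdot2^j,\ 3\cdot2^j\}.$$
For $s<0$, set $\theta^s=\theta^0$ and $g_j^s=\nabla f(\theta^0)$.

**Algorithm 1 (K-FedPD).** The inputs are $\theta^0,T,\rho$, a depth $J\ge1$ and a kernel $\hat A$. For $t=0,\dots,T-1$:

1. If $2^J$ divides $t$, obtain $g_J^t=\nabla f(\theta^t)$ by a sweep.
2. For each $0\le j<J$ such that $2^j$ divides $t$, start *job* $(j,t)$. This is *V-Update* on $V=G^t-G^{p_j(t)}$ with $m=2^jP$.
3. In one round, collect the active clients' rows for all running jobs. Feed the $P$ samples, one at a time, to all these jobs.
4. For each job $(j,s)$ that has now ended, set $g_j^s=g_{j+1}^{p_j(s)}+\text{its output}$.
5. In a second round, any one client $i$ sets $\lambda_i^t=g_0^t-\nabla f_i(\theta^t)$ and runs *LocalTrain*.

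Return a uniformly chosen point among $\theta^1,\dots,\theta^T$.

◇ ***LocalTrain.*** Return $\theta^{t+1}$ such that
$$\mathcal L_i(\theta^{t+1})\le\mathcal L_i(\theta^t),\qquad\|\nabla\mathcal L_i(\theta^{t+1})\|\le\rho\|\theta^{t+1}-\theta^t\|.\tag{1}$$
If $f_i$ is $L$-smooth and $\rho\ge L$, the point $\theta^t-g_0^t/\rho$ already qualifies.

◇ ***V-Update.*** On the first sample $i_1$, set every row of $\hat V$ to $V_{i_1}$. On samples $u=2,\dots,m$, compute
$$\xi_u=V_{i_u}-\hat V_{i_u},\qquad Y_u=\overline{\hat V}+\xi_u,$$
and then make the virtual update
$$\hat V_l\leftarrow\hat V_l+\tfrac13\big(1+\hat A_{l\,i_u}\big)\,\xi_u\quad\text{for every client }l.$$
Output the average of $Y_u$ over $m/2<u\le m$.

◇ ***K-Update*** (when only $\Gamma$ is known). Start with $\hat A=I$. Let $V=G(\theta)-G(\theta')$ and $\ell=\|\theta-\theta'\|$. We call $(V,\ell)$ a *witness* if $\|V^\circ\|_{\hat A}^2>2\Gamma^2\ell^2$.

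When a witness is found, store it. Replace $\hat A$ by the kernel of smallest determinant that satisfies $\|V^\circ\|_{\hat A}^2\le\Gamma^2\ell^2$ for all stored pairs. This is a convex program in $\hat A^{-1}$. Witnesses are found by either of two tests.

- **Residual test.** After each sample, check whether some job has $\sum_u\|\xi_u\|^2>18\Gamma^2\ell^2$. If so, pause and obtain the tables of all running jobs by one sweep. Set $\hat V=V$ in these jobs and stop testing them. Use an offending table as the witness. With this test, $Y_u$ is computed from a clipped copy $\check V$ of $\hat V$, as $\overline{\check V}+V_{i_u}-\check V_{i_u}$. Clipping projects every row onto the ball of radius $3\Gamma\ell$ about $V_{i_1}$.
- **Path test.** Run Algorithm 1 for an epoch of $2^J$ iterations, then obtain all tables $G^t-G^{t-1}$ by one sweep. If the first witness among them has index $\tau$, discard the iterates after $\theta^\tau$ and update the kernel. Restart from the last iterate kept. Shorten epochs as needed so that exactly $T$ iterates are kept.

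With a known kernel or the residual test, a message contains $O(J)$ vectors. The path test uses $O(2^J)$ vectors per message in its sweeps.

## 4 Theoretical Analysis

**Assumption 1 (Smoothness and similarity).** Each $\nabla f_i$ is Lipschitz, each $\nabla h_i$ is $\delta$-Lipschitz, and $f(\theta^0)-\inf f\le\Delta$.

**Assumption 2 (Alignment).** For some kernel $A$, some $\Gamma>0$ and all $\theta,\theta'$,
$$\|G^\circ(\theta)-G^\circ(\theta')\|_A\le\Gamma\|\theta-\theta'\| .$$

For $L$-smooth clients we may take $\delta=2L$. Say that a family $(\chi_i)$ has *mean-square constant* $b$ if $\frac1C\sum_i\|\nabla\chi_i(\theta)-\nabla\chi_i(\theta')\|^2\le b^2\|\theta-\theta'\|^2$.

**Proposition 1.** *Assumption 2 holds in the following cases.*

*(a) If $(h_i)$ has mean-square constant $\bar\delta$, it holds with $A=I$ and $\Gamma=\sqrt C\,\bar\delta$.*

*(b) Let $h_i=\psi_i+\chi_i$. Suppose $(\psi_i)$ has rank at most $r$ and $\delta_1$-Lipschitz gradients, and $(\chi_i)$ has mean-square constant $\delta_2$. Then it holds with*
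$$\Gamma^2=r\delta_1^2+C\delta_2^2,\qquad\log\det A\le r\log(1+C/r).$$

*(c) Let $f_i=\sum_k a_{ik}\phi_k$ with $\sum_k a_{ik}^2\le1$ and $\sum_k\|\nabla\phi_k(\theta)-\nabla\phi_k(\theta')\|^2\le\Gamma_0^2\|\theta-\theta'\|^2$. Then it holds with $\Gamma=2\Gamma_0$ and a kernel determined by $(a_{ik})$.*

*(d) If it holds with $(A,\Gamma)$ and $\alpha\ge\sqrt2$, it holds with $(I+A/\alpha^2,\ \alpha\Gamma)$. This kernel has log-determinant at most $2C/\alpha^2$.*

### 4.1 Optimization

**Theorem 1 (Known kernel).** *Under Assumptions 1 and 2, run Algorithm 1 with $\hat A=A$ and $\rho=\max\{2\delta,102\,\Gamma/P\}$. Then, with $R_0=0$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta^t)\|^2\le\frac{201\rho\Delta+404R_0}{T}.\tag{2}$$
*Sweeps can be avoided altogether. Take $2^J\ge T$, omit step 1, and set $G^s=0$ and $g_j^s=0$ for $s<0$. Then the method uses $2T$ rounds, and (2) holds with $R_0=324\|G^\circ(\theta^0)\|_A^2/P^2$.*

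**Remark 1.1.** Consider label skew with $r$ classes, $L$-smooth class losses $\phi_k$ and known label proportions. The kernel of Proposition 1(c) gives $\Gamma=2\sqrt r\,L$ and $R_0=O(\sum_k\|\nabla\phi_k(\theta^0)\|^2/P^2)$. Nothing in (2) then depends on $C$. With $P\ge\sqrt r$, the penalty has the same order as under full participation, even if most clients are never contacted.

**Theorem 2 (Unknown kernel).** *Under Assumptions 1 and 2, run K-FedPD with K-Update and $J=\lceil\log_2H\rceil$. Take*
$$\rho=\begin{cases}\max\{2\delta,\ 144\,\Gamma/P\}&\text{with the path test},\\ \max\{2\delta,\ 250\sqrt J\,\Gamma/P\}&\text{with the residual test}.\end{cases}$$
*Then (2) holds with $R_0=0$. The expected number of rounds is at most*
$$6T+6H(1+6\log\det A).$$

**Remark 2.1.** In the setting of Proposition 1(b), the path test needs
$$O\Big(\Big(\delta+\frac{\sqrt r\,\delta_1+\sqrt C\,\delta_2}{P}\Big)\frac{\Delta}{\varepsilon^2}+\frac{(r+1)\,C\log^2C}{P}\Big)$$
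rounds. The factor $\sqrt C$ now multiplies only the heterogeneity that a rank-$r$ model fails to explain. The algorithm is not told the decomposition, and no incoherence condition is needed.

### 4.2 Lower Bounds

**Setups.** In a *contact*, an algorithm chooses any client and makes up to $Q$ adaptive queries for $(f_i(\theta),\nabla f_i(\theta))$. It may randomize, use all earlier answers, and output any point. A round consists of at most $P$ contacts, so this model covers local training, client selection and messages of any length. An algorithm *solves* a class if $\mathbb E\|\nabla f(\hat\theta)\|^2\le\varepsilon^2$ on every member with gap at most $\Delta$, in every dimension.

**Theorem 3.** *There are universal constants $c_1,c_2$ with the following property. Let $C\ge256$, $N\ge1$ and $D=\lceil c_1\log(CNQ)\rceil$, and assume $N\ge c_2\sqrt{CD}$. The bounds below concern the worst-case expected number of contacts.*

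*(a) Let $N=L\Delta/\varepsilon^2$ and $256\le r\le C$. Solving all problems with $L$-smooth clients and rank at most $r$ requires*
$$\Omega\big(\sqrt r\,N+\min\{\lfloor r/D\rfloor\,C,\ \sqrt C\,N\}\big)$$
*contacts. The first term persists if the algorithm is given a valid kernel with $\Gamma=2L\sqrt{r+1}$.*

*(b) Let $N=\Gamma\Delta/\varepsilon^2$. Solving all problems with $\Gamma$-smooth clients that satisfy Assumption 2 for an unknown kernel requires $\Omega\big(N+(CN)^{2/3}D^{-1/3}\big)$ contacts.*

**Corollary 1.** *Assume also $Q\ge2\lceil\log_2H\rceil$, and let $\tilde\Theta$ hide powers of $\log(CNQ)$. In case (a), for $r\ge D$ and $2\le P\le\sqrt r$, the optimal number of rounds is*
$$\tilde\Theta\big(\min\{\sqrt r\,N+rC,\ \sqrt C\,N\}/P\big).$$
*In case (b), the optimal number of contacts is $\tilde\Theta\big(N+(CN)^{2/3}\big)$.*

**Remark 3.1.** Up to logarithms, learning the virtual update costs one pass over the clients per dimension of heterogeneity. In case (b) with $N=C$, a known kernel needs $O(C\log C)$ contacts, whereas an unknown one needs $\tilde\Theta(C^{4/3})$.

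## 5 Conclusion

Virtual updates can stand in for absent clients when the clients' gradient changes are aligned by a kernel. The right update can be learned during training, at a cost that does not grow as $\varepsilon\to0$. For low-rank problems and for general kernels, we determined that cost up to logarithms.

## Appendix

**Limitations.** The results concern *K-FedPD*, not *A-FedPD* itself, and we report no experiments. Client gradients are exact, and $\Gamma$ is an input. The server sees individual reports and solves a determinant program of order $C$. Finite local datasets generally have full rank, so the gain is limited by $\delta_2$ in Remark 2.1. We do not claim matching round bounds for $P>\sqrt r$.

## A Proofs

### A.1 Preliminaries

We use two facts about a positive definite matrix $A$:
$$\|V_i\|^2\le A_{ii}\|V\|_A^2,\qquad\qquad A=FF^\top\ \Rightarrow\ \|FW\|_A\le\|W\|_{\mathrm F}.\tag{3}$$
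The first is Cauchy–Schwarz. The second holds because $F^\top A^{-1}F$ is an orthogonal projection.

**Proof of Proposition 1.** Part (a) is the definition. If $B$ has rows of norm at most one, then $A=I+BB^\top$ is a kernel, and (3) gives
$$\|BW+R\|_A^2\le\|W\|_{\mathrm F}^2+\|R\|_{\mathrm F}^2 .$$
Taking the rows of $B$ to be $(a_i-\bar a)/2$ proves (c).

For (b), both bounds increase with $r$, so assume the rank is exactly $r\ge1$. The gradient increments of $(\psi_i)$ have the form $UZ$, where the rows $u_i$ of a fixed matrix $U$ span $\mathbb R^r$. The Kiefer–Wolfowitz theorem gives a probability vector $\pi$ such that $\Sigma=\sum_i\pi_iu_iu_i^\top$ is invertible and $u_i^\top\Sigma^{-1}u_i\le r$ for all $i$.

Put $B=U(r\Sigma)^{-1/2}$ and $W=(r\Sigma)^{1/2}Z$. Then
$$\|W\|_{\mathrm F}^2=r\sum_i\pi_i\|Z^\top u_i\|^2\le r\delta_1^2\|\theta-\theta'\|^2 .$$
Let $R$ be the gradient increment of $(\chi_i)$. This gives the stated $\Gamma$. Since $\operatorname{tr}B^\top B\le C$, the AM–GM inequality bounds $\det A=\det(I_r+B^\top B)$ as claimed.

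For (d), the matrix $I+A/\alpha^2$ is a kernel and dominates $A/\alpha^2$. Its log-determinant is at most $\operatorname{tr}A/\alpha^2$. ∎

### A.2 Optimization

Put $e^t=g_0^t-\nabla f(\theta^t)$ and
$$\mathcal E=\sum_{t=0}^{T-1}\mathbb E\|e^t\|^2,\qquad X=\sum_{t=0}^{T-1}\mathbb E\|\theta^{t+1}-\theta^t\|^2 .$$
Throughout, $\rho\ge2\delta$. By induction, inequality (6) below makes each iterate a bounded random variable, so these expectations are finite.

#### A.2.1 Important Lemmas

**Lemma 1.** *For any table, fixed kernel and sample sequence, V-Update satisfies $\sum_{u\ge2}\|\xi_u\|^2\le9\|V^\circ\|_{\hat A}^2$.*

**Proof.** Put $\tilde A=(\hat A+\mathbf1\mathbf1^\top)/3$, so that $\tilde A_{ii}\le1$. Let $E^u=V-\hat V$ after sample $u$. Expanding the square gives
$$\|E^u\|_{\tilde A}^2=\|E^{u-1}\|_{\tilde A}^2-(2-\tilde A_{i_ui_u})\|\xi_u\|^2\le\|E^{u-1}\|_{\tilde A}^2-\|\xi_u\|^2 .$$
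Also $E^1=V^\circ-\mathbf1(V^\circ_{i_1})^\top$. Applying (3) with $F=[\hat A^{1/2},\mathbf1]$ gives
$$\|E^1\|_{\tilde A}^2\le3\big(\|V^\circ\|_{\hat A}^2+\|V_{i_1}^\circ\|^2\big)\le9\|V^\circ\|_{\hat A}^2 .$$
Sum over $u$. ∎

In particular, a table that fails the residual test is a witness. Its job has used only the current kernel, because a kernel change ends the testing of all running jobs.

**Lemma 2.** *(a) Let $\hat A$ be fixed. Let $\tau\le T$ be a random time such that $\{t<\tau\}$ is determined by $\theta^0,\dots,\theta^t$. Then*
$$\mathbb E\sum_{0\le t<\tau}\|e^t\|^2\le\frac{324}{P^2}\,\mathbb E\sum_{0\le t<\tau}\|(G^t-G^{t-1})^\circ\|_{\hat A}^2 .$$
*(b) Under Assumption 2, the residual test gives $\mathcal E\le1944\,J\Gamma^2X/P^2$.*

**Proof.** In case (b), take $\tau=T$. Let $\check\xi_u$ be the residual used in $Y_u$, which is clipped in case (b). Reveal the samples one at a time. The table used in $Y_u$ is fixed before $i_u$ is drawn. Hence $Y_u-\overline V$ is a martingale difference with second moment at most $\mathbb E\|\check\xi_u\|^2$.

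Let $Z_{j,s}=\sum_{m/2<u\le m}\|\check\xi_u\|^2$ for job $(j,s)$. The event $\{s<\tau\}$ is known when the job starts. So the job's error, multiplied by $1_{s<\tau}$, has second moment at most $4(2^jP)^{-2}\,\mathbb E[1_{s<\tau}Z_{j,s}]$.

The error $e^t$ is the sum of the job errors along the chain $s_0=t$, $s_{j+1}=p_j(s_j)$. The chain stops at a negative time or at level $J$, where the value is exact. Since $s_{j+1}+2^{j+1}\le s_j$, its jobs use disjoint samples. Their errors are therefore orthogonal, also after multiplication by the indicators. If $t<\tau$, all these indicators equal one.

Each $p_j$ is two-to-one, so job $(j,s)$ lies on at most $2^j$ chains. Summing over completed jobs gives
$$\mathbb E\sum_{t<\tau}\|e^t\|^2\le\frac4{P^2}\sum_{j<J}2^{-j}\,\mathbb E\sum_{s<\tau}Z_{j,s}.\tag{4}$$

The intervals $(p_j(s),s]$ have length at most $3\cdot2^j$ and cover each time at most three times. Let $\Phi$ be a nonnegative quadratic form, and let $w^t$ be constant for $t<0$. By Cauchy–Schwarz,
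$$\sum_{0\le s<\tau,\ 2^j\mid s}\Phi(w^s-w^{p_j(s)})\le9\cdot2^j\sum_{0\le t<\tau}\Phi(w^t-w^{t-1}).\tag{5}$$

For (a), run *V-Update* on a deterministic table $V$ with an infinite sequence of independent samples. Define
$$\Phi_j(V)=\mathbb E\sum_{2^{j-1}P<u\le2^jP}\|\xi_u\|^2 .$$
Each $\xi_u$ is linear in $V$, so $\Phi_j$ is a nonnegative quadratic form. The ranges of $u$ are disjoint, and they exclude $u=1$ because $P\ge2$. Lemma 1 thus gives
$$\sum_j\Phi_j(V)\le9\|V^\circ\|_{\hat A}^2 .$$
Given the history at the start of job $(j,s)$, the mean of $Z_{j,s}$ is $\Phi_j(G^s-G^{p_j(s)})$. Insert (5) into (4) and sum over $j$. The constant is $4\cdot9\cdot9=324$.

For (b), Assumption 2 and (3) give $\|V_l-V_{i_1}\|\le2\sqrt2\,\Gamma\ell$. So the clipping ball contains every true row, and $\|\check\xi_u\|\le\min\{\|\xi_u\|,6\Gamma\ell\}$. The squared residuals before the last nonzero one sum to at most $18\Gamma^2\ell^2$, since otherwise the job would have been made exact earlier. Hence
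$$Z_{j,s}\le54\,\Gamma^2\|\theta^s-\theta^{p_j(s)}\|^2 .$$
Now (4) and (5) give the constant $4\cdot9\cdot54\,J=1944\,J$. ∎

**Lemma 3.** *If $\mathcal E\le R_0+\rho^2X/32$, then (2) holds.*

**Proof.** We have $\lambda_i^t=e^t-\nabla h_i(\theta^t)$. Since $\delta\le\rho/2$, every vector $v$ satisfies
$$\mathcal L_i(\theta^t+v)-\mathcal L_i(\theta^t)\ge f(\theta^t+v)-f(\theta^t)+\langle e^t,v\rangle+\tfrac\rho4\|v\|^2 .$$
So $\mathcal L_i$ is bounded below, and (1) is attainable. Indeed, if $\theta^t$ is not stationary for $\mathcal L_i$, gradient descent lowers the value and then stays a positive distance from $\theta^t$, while its gradients tend to zero.

Take $v=\theta^{t+1}-\theta^t$. By (1) and Young's inequality,
$$f(\theta^{t+1})\le f(\theta^t)-\tfrac\rho8\|v\|^2+\tfrac2\rho\|e^t\|^2.\tag{6}$$
Summing gives $\rho^2X\le8\rho\Delta+16\mathcal E$. With the hypothesis, this yields $\rho^2X\le16\rho\Delta+32R_0$ and $\mathcal E\le\rho\Delta/2+2R_0$.

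Finally,
$$\nabla f(\theta^{t+1})=\nabla\mathcal L_i(\theta^{t+1})-\big[\nabla h_i(\theta^{t+1})-\nabla h_i(\theta^t)\big]-e^t-\rho v$$
has norm at most $\frac52\rho\|v\|+\|e^t\|$. The expected squares sum to at most $\frac{25}2\rho^2X+2\mathcal E\le201\rho\Delta+404R_0$. ∎

**Lemma 4.** *Under Assumption 2, K-Update changes the kernel at most $6\log\det A$ times.*

**Proof.** The matrix $S=\hat A^{-1}$ maximizes $\log\det S$ subject to $0\prec S\preceq I$, $(S^{-1})_{ii}\le2$, and the stored constraints, which are linear in $S$. This set is convex and contains $A^{-1}$. It is compact, because its members satisfy $S\succeq I/(2C)$.

Let $S'$ be the maximizer after a witness is added. It lies in the old feasible set, so first-order optimality of $S$ gives $\operatorname{tr}(S^{-1}S')\le C$. Let $\mu_1,\dots,\mu_C$ be the eigenvalues of $S^{-1/2}S'S^{-1/2}$. The squared norm of the witness has more than halved, so some $\mu_k<1/2$. Since $\log\mu-\mu+1\le0$ for all $\mu>0$,
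$$\log\det S'-\log\det S\le\sum_k(\log\mu_k-\mu_k+1)\le\tfrac12-\log2<-\tfrac16 .$$
The objective starts at $0$ and never falls below $-\log\det A$. ∎

#### A.2.2 Proofs

**Proof of Theorem 1.** Lemma 2(a) with $\tau=T$ gives $\mathcal E\le R_0+324\,\Gamma^2X/P^2$, where $R_0$ is the term $t=0$. Since $102^2\ge32\cdot324$, Lemma 3 applies. If $2^J\ge T$, every chain reaches a negative time by level $J$, so step 1 is not needed in the second version. ∎

**Proof of Theorem 2.** For the residual test, apply Lemmas 2(b) and 3, using $250^2\ge32\cdot1944$. Step 1 makes at most $1+T/H$ sweeps, and Lemma 4 bounds the others. The expected number of rounds is at most $3T+H(1+6\log\det A)$.

For the path test, condition on the start of an epoch. Let $\tau$ be the index of its first witness, or its length if there is none. The event $\{t<\tau\}$ depends only on the iterates up to $\theta^t$, and no increment before $\tau$ is a witness. Lemma 2(a) gives
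$$\mathbb E\sum_{t<\tau}\|e^t\|^2\le\frac{648\,\Gamma^2}{P^2}\,\mathbb E\sum_{t<\tau}\|\theta^{t+1}-\theta^t\|^2 .$$
Sum over epochs and apply Lemma 3 to the kept iterates, using $144^2=32\cdot648$. There are at most $T/2^J+1+6\log\det A$ epochs. Each costs at most $2\cdot2^J+2H\le6H$ rounds in expectation. ∎

### A.3 Lower Bounds

#### A.3.1 Important Lemmas

**Lemma 5.** *There are universal $c_1\ge256$ and $c_3\ge1$ with the following property. Let $256\le n\le C$, $M\ge1$ and $D\ge c_1\log(nMQ)$ be integers. For any $L,\varepsilon>0$ and any algorithm making at most $nM/512$ contacts, there is a problem such that:*

- *its clients are $L$-smooth and its gap is at most $c_3\sqrt n\,M\varepsilon^2/L$;*
- *its rank is at most $\min\{n,MD\}$;*
- *the output has $\|\nabla f(\hat\theta)\|\ge2\varepsilon$ with probability at least $1/2$.*

*Its clients fall into at most $n+1$ groups with identical losses, and the grouping depends only on $n$ and $C$.*

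**Proof.** *Construction.* Translate so that $\theta^0=0$. Place $q=\lfloor C/n\rfloor$ clients in each of the groups $1,\dots,n$, and the rest in group $0$. Draw independent $b_{a,k}\sim\mathcal N(0,I_D/D)$ for $1\le a\le n$ and $1\le k\le M$, and put $b_{0,k}=0$. Let
$$z_k=\frac1{\sqrt n}\sum_a b_{a,k},\qquad\beta=\frac{q\sqrt n}{C}\in\Big[\frac1{2\sqrt n},\frac1{\sqrt n}\Big].$$

For $y=(y_1,\dots,y_M)\in(\mathbb R^D)^M$, set $x_0=1$ and $x_k=\langle z_k,\sigma(y_k)\rangle$, where $\sigma(v)=v/\sqrt{1+\|v\|^2}$. Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Put $w_0=1+4\|\Psi'\|_\infty$, $\nu_0=4\sqrt{w_0}$ and $\kappa=1/(4\nu_0^2)$.

The loss of group $a$ and the average over clients are
$$F_a(y)=\frac{\beta\kappa}2\|y\|^2-\sum_{k=1}^M\Psi(x_{k-1})\big(2\beta+\langle b_{a,k},\sigma(y_k)\rangle\big),$$
$$F(y)=\frac{\beta\kappa}2\|y\|^2-\beta\sum_{k=1}^M\Psi(x_{k-1})(2+x_k).$$

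*Smoothness, gap and rank.* Let $\mathcal G$ be the event that all $\|b_{a,k}\|\le2$ and all $\|z_k\|\in[\frac34,2]$. The map $\sigma$ and its first two derivatives are bounded independently of $D$, and each block occurs in at most two summands. So on $\mathcal G$ every $F_a$ is $L_0$-smooth for a universal $L_0$. Also $F(0)-\inf F\le4\beta M$.

Each $F_a-F$ is a linear combination of the $MD$ coordinates of the maps $\Psi(x_{k-1})\sigma(y_k)$. There are at most $n+1$ such functions, and their weighted sum is zero. This proves the rank bound.

*Large gradient.* On $\mathcal G$, suppose $x_M<\frac12$, and let $k$ be the first index with $x_k<\frac12$. Write $\nu=\sqrt{1+\|y_k\|^2}$ and $\sigma=\sigma(y_k)$. Then
$$v:=\beta^{-1}\nabla_{y_k}F=\kappa\nu\sigma-\frac w\nu(z_k-x_k\sigma).$$
Here $w=1+\Psi'(x_k)(2+x_{k+1})\in[1,w_0]$, with $w=1$ if $k=M$. Using $\|\sigma\|^2=1-\nu^{-2}$, we distinguish three cases.

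- If $\nu\ge\nu_0$, then $\langle v,\sigma\rangle=\kappa\nu(1-\nu^{-2})-wx_k/\nu^3\ge\frac1{8\nu_0}-\frac1{32\nu_0}$.
- If $\nu<\nu_0$ and $x_k\ge0$, then $\langle v,z_k\rangle=\kappa\nu x_k-\frac w\nu(\|z_k\|^2-x_k^2)\le\frac1{8\nu_0}-\frac5{16\nu_0}$.
- If $\nu<\nu_0$ and $x_k<0$, then $\langle v,z_k\rangle\le-\|z_k\|^2/\nu^3\le-\frac9{16\nu_0^3}$.

In every case $\|\nabla F\|\ge c_0\beta$, where $c_0=1/(4\nu_0^3)$.

*Scaling.* Give the clients of group $a$ the loss $(L\gamma^2/L_0)F_a(\theta/\gamma)$, with $\gamma=2\varepsilon L_0/(c_0\beta L)$. On $\mathcal G$ these losses are $L$-smooth, and the gap is at most $32L_0c_0^{-2}\sqrt n\,M\varepsilon^2/L$. The gradient of their average has norm at least $2\varepsilon$ wherever $x_M<\frac12$.

*Information.* Divide the contacts into $M$ consecutive phases of length $m=\lfloor n/256\rfloor\ge n/512$. Treat the output as a last query in phase $M$. Consider a simulated run whose answers in phase $k$ omit all summands after the $k$-th.

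Fix $k$. Condition on the algorithm's random seed and on all $b_{a,l}$ with $l\ne k$. Through phase $k$, the simulated run depends on $(b_{a,k})_a$ only through the groups contacted in that phase. Reveal further vectors until exactly $m$ are known. The vectors are independent and identically distributed, so the revealed sum has law $\mathcal N(0,mI_D/D)$ despite the adaptive choice. The unrevealed vectors remain independent Gaussians.

Except with probability $2e^{-cD}$, for a universal $c>0$, the revealed sum has norm at most $2\sqrt m$. It then contributes at most $\frac18$ to $x_k$ at every point. At any query made through phase $k$, the unrevealed contribution is conditionally a centered Gaussian with variance at most $1/D$. It exceeds $\frac18$ with probability at most $e^{-D/128}$.

There are at most $nMQ$ queries, and $\Pr(\mathcal G^c)\le2(n+1)Me^{-cD}$. For large $c_1$, a union bound gives the following event probability at least $\frac12$: $\mathcal G$ holds, and every query in every phase $k$ has $x_l\le\frac14$ for all $l\ge k$.

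On this event the omitted summands vanish together with their gradients. By induction the simulated and true runs agree, and the output has $x_M\le\frac14$. Averaging gives a fixed instance in $\mathcal G$ on which the algorithm fails with probability at least $\frac12$. ∎

#### A.3.2 Proofs

**Proof of Theorem 3.** Suppose an algorithm makes at most $nM/4096$ contacts in expectation on every member of a class containing the instances of Lemma 5. Stopping it after $nM/512$ contacts changes its output with probability at most $\frac18$. Lemma 5 then gives an instance with $\mathbb E\|\nabla f(\hat\theta)\|^2\ge\frac38\cdot4\varepsilon^2>\varepsilon^2$. So $\Omega(nM)$ contacts are necessary.

Take $c_2=2c_3$. All choices below have $1\le M\le N$, so the stated $D$ is large enough.

For (a), first take $n=r$ and $M=\lfloor N/(c_3\sqrt r)\rfloor$. This gives $\Omega(\sqrt r\,N)$. Let $B$ be the matrix of group indicators. By (3), the fixed kernel $I+BB^\top$ is valid with $\Gamma=2L\sqrt{r+1}$, and it reveals nothing about the instance.

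If $r\ge D$, also take $n=C$ and $M=\min\{\lfloor r/D\rfloor,\lfloor N/(c_3\sqrt C)\rfloor\}$. This gives the second term.

For (b), Proposition 1(b) shows that an instance of rank at most $r$ lies in the class when $L=\Gamma/(2\sqrt r)$. The choice $n=r=256$ and $M=\lfloor N/(512c_3)\rfloor$ gives $\Omega(N)$. The choice
$$n=C,\qquad M=\Big\lfloor\big(N/(2c_3\sqrt{CD})\big)^{2/3}\Big\rfloor,\qquad r=MD$$
has gap at most $2c_3\sqrt{CD}\,M^{3/2}\varepsilon^2/\Gamma\le\Delta$. It gives $\Omega((CN)^{2/3}D^{-1/3})$. ∎

**Proof of Corollary 1.** The lower bounds are Theorem 3. For the upper bounds, take $J=\lceil\log_2H\rceil$ and let $\delta$ be twice the smoothness constant. The explicit step then satisfies (1), so $2J$ queries per contact suffice.

In case (a), Proposition 1(b) and the residual test give $\tilde O((\sqrt r\,N+rC)/P)$ rounds. Theorem 1 with $A=I$ gives $\tilde O(\sqrt C\,N/P)$ rounds, since $N\ge\sqrt C$. Use the better of the two.

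In case (b), take $P=2$ and apply Proposition 1(d) with $\alpha=\max\{\sqrt2,(C^2/N)^{1/3}\}$. The residual test with input $\alpha\Gamma$ uses
$$\tilde O(\alpha N+C+C^2/\alpha^2)=\tilde O\big(N+(CN)^{2/3}\big)$$
contacts. ∎

**Discussion of the rates.** The table compares orders of round complexity for $L$-smooth clients of rank $r\ge1$, with $N=L\Delta/\varepsilon^2$.

| Result | Knowledge of the structure | Rounds |
|---|---|---|
| Acar et al. (2021) | not used | $C/P+(C/P)N$ |
| Jiang et al. (2025) | not used | $C/P+(1+\sqrt C/P)N$ |
| Theorem 1 | kernel | $H+(1+\sqrt r/P)N$ |
| Theorem 2, path test | a bound on $r$ | $rH\log C+(1+\sqrt r/P)N$ |
| Theorem 2, residual test | a bound on $r$ | $rH\log C+(1+\sqrt{r\log C}/P)N$ |
| Theorem 3, lower bound | a bound on $r$ | $\big(\sqrt r\,N+\min\{\lfloor r/D\rfloor C,\sqrt C\,N\}\big)/P$ |
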